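# A VALUE FUNCTION PROOF OF THE MORDUKHOVICH–NGHIA ESTIMATES FOR SUPREMA OF UNIFORMLY LIPSCHITZIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the estimates of Mordukhovich and Nghia for regular and limiting subgradients of the supremum of an arbitrary family of uniformly locally Lipschitzian functions on an Asplund space. After selecting finitely many members of the family, we translate each graph independently and take a subgradient of the resulting optimal value function. Its components give the required multipliers and subgradients. The argument uses no subdifferential calculus. It relies on two standard properties of Asplund spaces: locally Lipschitzian functions have limiting subgradients, and bounded dual sequences have weak\* convergent subsequences.

## 1 Introduction

In semi-infinite and infinite programming, a system of constraints $f_t(x)\le 0$, $t\in T$, is often replaced by the single constraint $f(x)\le 0$, where

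$$f(x):=\sup\{f_t(x)\mid t\in T\}. \tag{1.1}$$

Optimality conditions then depend on describing subgradients of $f$ through those of the functions $f_t$. Throughout the paper, $T$ is an arbitrary nonempty set, $f_t\colon X\to(-\infty,\infty]$ are functions on a real Banach space, $f(\bar x)$ is finite, and there are $K,\delta>0$ such that

$$|f_t(x)-f_t(y)|\le K\|x-y\|\quad\text{for all } x,y\in\mathbb B_\delta(\bar x),\ t\in T. \tag{1.2}$$

The function $f$ then satisfies the same Lipschitz inequality.

For Asplund $X$, Mordukhovich and Nghia [9, Theorems 3.1 and 3.2] showed that subgradients of $f$ at $\bar x$ are weak\* approximated by convex combinations of limiting subgradients of almost active functions $f_t$. The subgradients in each combination are taken at a *common point*, where the participating functions have *equal values*. These two conditions allow the resulting estimate to be nonconvex. Their proof develops an idea of Borwein and Zhu [1, Theorem 3.18]. It passes to a finitely constrained program in $X\times\mathbb R$, applies the strong suboptimality conditions of the limiting calculus, and renormalizes the approximate multipliers. A further lemma on outer limits leads to the pointwise estimate.

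Pérez-Aros [10] extended the theory to lower semicontinuous data. His fuzzy estimate [10, Theorem 3.8] combines a minimax lemma for increasing families, Ekeland's principle, fuzzy sum rules, and a finite maximum rule obtained from normals to epigraphs. Renormalizing multipliers then recovers [9, Theorem 3.1(ii)]; see [10, Corollary 3.9]. Related formulas were derived by Ledyaev and Treiman [7] from multidirectional mean value inequalities.

Our purpose is to prove all the assertions of [9, Theorems 3.1 and 3.2], under their original assumptions, without these tools. We do not treat the non-Lipschitzian data of [10]. The proof is based on one function,

$$m(w,a):=\min_{x\in D}\Big[\max_{s\in S}\{f_s(x+w_s)+a_s\}+\psi(x)\Big],$$

where $S\subset T$ is finite, $D$ is a finite-dimensional ball, and $\psi$ is an affine function plus a small multiple of a norm. Since $m$ is Lipschitzian near the origin, it has a limiting subgradient there, and *any* such subgradient solves the problem. Its $a$-components are the multipliers, and its $w$-components are the weighted subgradients of the $f_s$.

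Several ingredients have earlier sources. Reduction to finitely many indices by compactness in a finite-dimensional subspace is taken from [1, 9] and also underlies [10]. Obtaining multipliers from subgradients of a value function is a classical method; see Rockafellar [11] and Clarke, Ledyaev, Stern, and Wolenski [2, Chapter 3]. The link between dense subdifferentiability and fuzzy calculus goes back to Ioffe [6] and Fabian [4]. The contribution here is the use of the particular function $m$, which yields the exact multipliers, the common point, and the equal values together.

Section 2 collects the definitions and the two facts we cite. Section 3 contains the theorems and their proofs. Section 4 explains why an assumption on the space is needed.

We write $\mathbb B_r(x)$ for a closed ball, $\mathrm{cl}^*$ for weak\* closure, and $\xrightarrow{w^*}$ for weak\* convergence in the dual space $X^*$.

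## 2 Definitions and Background Facts

Let $\varphi$ be finite at $x$. Its *regular subdifferential* $\widehat\partial\varphi(x)$ consists of all $x^*\in X^*$ such that

$$\langle x^*,h\rangle\le\varphi(x+h)-\varphi(x)+o(\|h\|)\quad\text{as } h\to0. \tag{2.1}$$

This set is convex and norm closed. The *limiting subdifferential* is

$$\partial\varphi(x):=\big\{x^*\ \big|\ \exists\,x_k\to x,\ \exists\,x_k^*\in\widehat\partial\varphi(x_k)\ \text{ with }\ \varphi(x_k)\to\varphi(x),\ x_k^*\xrightarrow{w^*}x^*\big\}. \tag{2.2}$$

We call $\varphi$ *lower regular* at $x$ if the two sets coincide. If $\varphi$ is Lipschitzian with rank $K$ around $x$, the elements of both sets have norm at most $K$.

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. If $X$ is Asplund and $S$ is finite, then $X^S\times\mathbb R^S$ is Asplund, because each of its separable subspaces lies in $Y^S\times\mathbb R^S$ for some separable subspace $Y\subset X$. We use two properties of an Asplund space $Z$.

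**(A1)** Every bounded sequence in $Z^*$ has a weak\* convergent subsequence; see [5, 8].

**(A2)** If $\varphi$ is Lipschitzian around $\bar z\in Z$, then $\partial\varphi(\bar z)\ne\emptyset$; see [8, Corollary 2.25].

Property (A2) follows from (A1) and Fabian's theorem [4] that such a function has regular subgradients at a dense set of points near $\bar z$.

For $I\subset T$, let $\Delta(I)$ be the set of finitely supported families $\lambda=(\lambda_t)_{t\in I}$ of nonnegative numbers with sum one. Sums weighted by $\lambda$ run over its support $\operatorname{supp}\lambda$. For $\varepsilon\ge0$ put

$$T_\varepsilon(\bar x):=\{t\in T\mid f_t(\bar x)\ge f(\bar x)-\varepsilon\},\qquad T(\bar x):=T_0(\bar x),$$

$$\Lambda_\varepsilon(x):=\{\lambda\in\Delta(T_\varepsilon(\bar x))\mid f_t(x)=f_s(x)\ \text{ for all } t,s\in\operatorname{supp}\lambda\}.$$

## 3 Regular and Limiting Subgradients of the Supremum

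We begin with regular subgradients. For $\varepsilon>0$ consider the open ball

$$U_\varepsilon:=\big\{x\in X\ \big|\ \|x-\bar x\|<\min\{\delta,\ \varepsilon,\ \varepsilon/(2K)\}\big\}\subset\mathbb B_\varepsilon(\bar x).$$

The case $z=\bar x$ of the next result gives [9, Theorem 3.1]. Allowing every $z\in U_\varepsilon$ requires no extra work and makes the passage to limiting subgradients immediate.

**Theorem 3.1 (fuzzy estimates for regular subgradients).** *Let $X$ be Asplund and let (1.2) hold. Take $\varepsilon>0$, $z\in U_\varepsilon$, $x^*\in\widehat\partial f(z)$, and a weak\* neighborhood $V^*$ of the origin in $X^*$.*

**(i)** *There are $\hat x\in U_\varepsilon$ and $\lambda\in\Lambda_\varepsilon(\hat x)$ such that*

$$x^*\in\sum_t\lambda_t\,\partial f_t(\hat x)+V^*.$$

**(ii)** *There are $\lambda\in\Delta(T_\varepsilon(\bar x))$ and points $\hat x_t\in U_\varepsilon$ such that*

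$$x^*\in\sum_t\lambda_t\,\widehat\partial f_t(\hat x_t)+V^*.$$

**Proof.** *Step 1: finitely many indices.* If $x\in U_\varepsilon$ and $t\notin T_\varepsilon(\bar x)$, then

$$f_t(x)\le f(\bar x)-\varepsilon+K\|x-\bar x\|\le f(x)-\big(\varepsilon-2K\|x-\bar x\|\big).$$

The last bracket is positive and independent of $t$. Hence $f=\sup\{f_t\mid t\in T_\varepsilon(\bar x)\}$ on $U_\varepsilon$.

Choose a finite-dimensional subspace $L\subset X$ and $\eta>0$ such that $V^*$ contains every $u^*$ with $|\langle u^*,v\rangle|\le\eta\|v\|$ for all $v\in L$. Put

$$\psi(x):=\eta\|x-z\|-\langle x^*,x-z\rangle .$$

By (2.1), for small $r>0$ the compact ball $D:=(z+L)\cap\mathbb B_r(z)$ lies in $U_\varepsilon$, and $f+\psi>f(z)$ on its sphere $\Gamma:=\{x\in D\mid\|x-z\|=r\}$. Thus the open sets $\{x\in U_\varepsilon\mid f_t(x)+\psi(x)>f(z)\}$, $t\in T_\varepsilon(\bar x)$, cover $\Gamma$. A finite subcover gives a nonempty finite set $S\subset T_\varepsilon(\bar x)$ with

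$$\max_{s\in S}f_s(x)+\psi(x)>f(z)\ge\max_{s\in S}f_s(z)+\psi(z)\quad\text{for all } x\in\Gamma. \tag{3.1}$$

*Step 2: the value function.* Let $p=(w,a)\in X^S\times\mathbb R^S$ be small enough that $D+w_s\subset U_\varepsilon$ for all $s\in S$. Define

$$F(x,p):=\max_{s\in S}\{f_s(x+w_s)+a_s\}+\psi(x),\qquad m(p):=\min_{x\in D}F(x,p).$$

The functions $F(x,\cdot)$, $x\in D$, are uniformly Lipschitzian near $0$, so $m$ is Lipschitzian near $0$. By (3.1) and the compactness of $\Gamma$, no minimizer of $F(\cdot,p)$ on $D$ belongs to $\Gamma$ when $p$ is small.

Take such a $p$, a minimizer $x$, and suppose that $p^*=(w^*,\lambda)\in\widehat\partial m(p)$. Since $m(p)=F(x,p)$ and $m(p')\le F(x',p')$ for all $x'\in D$, we have

$$\langle p^*,p'-p\rangle\le F(x',p')-F(x,p)+o(\|p'-p\|)\quad\text{as } p'\to p, \tag{3.2}$$

with a remainder independent of $x'\in D$. We test (3.2) in three ways, leaving unchanged all variables that are not mentioned.

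(a) *Move the graphs vertically.* Lowering one $a_s$ does not increase $F$, so $\lambda_s\ge0$. Adding a constant of either sign to all the $a_s$ adds that constant to $F$, so $\sum_s\lambda_s=1$. If $s$ does not attain the maximum in $F(x,p)$, then slightly raising $a_s$ leaves $F$ unchanged, so $\lambda_s=0$. Therefore

$$\lambda\in\Delta(S),\qquad f_s(x+w_s)+a_s=\max_{t\in S}\{f_t(x+w_t)+a_t\}\ \text{ whenever } \lambda_s>0. \tag{3.3}$$

(b) *Slide one graph along itself.* For small $h\in X$ put $d(h):=f_s(x+w_s+h)-f_s(x+w_s)$, so that $|d(h)|\le K\|h\|$. Replacing $(w_s,a_s)$ by $(w_s+h,\ a_s-d(h))$ leaves $F$ unchanged. Hence $\langle w_s^*,h\rangle\le\lambda_s d(h)+o(\|h\|)$, which gives

$$\|w_s^*\|\le K\lambda_s,\qquad w_s^*/\lambda_s\in\widehat\partial f_s(x+w_s)\ \text{ whenever } \lambda_s>0. \tag{3.4}$$

(c) *Move all the graphs along $L$.* Since $x\notin\Gamma$, we have $x-v\in D$ for all small $v\in L$. Replace $x$ by $x-v$ and every $w_s$ by $w_s+v$. The maximum is unchanged, so $F$ changes by $\psi(x-v)-\psi(x)\le\langle x^*,v\rangle+\eta\|v\|$. Hence $\langle\sum_s w_s^*-x^*,v\rangle\le\eta\|v\|+o(\|v\|)$. Scaling $v$ and changing its sign yields

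$$\Big|\Big\langle x^*-\sum_{s\in S}w_s^*,\,v\Big\rangle\Big|\le\eta\|v\|\quad\text{for all } v\in L. \tag{3.5}$$

In particular, $x^*-\sum_s w_s^*\in V^*$.

*Step 3: taking a subgradient of $m$.* By (A2) in $X^S\times\mathbb R^S$, there are $p_k=(w_k,a_k)\to0$ and $(w_k^*,\lambda_k)\in\widehat\partial m(p_k)$ converging weak\* to some $(w^*,\lambda)$. Let $x_k$ minimize $F(\cdot,p_k)$ on $D$. For any large $k$, relations (3.3)–(3.5) prove (ii), with the multiplier $\lambda_k$ and the points $x_k+w_{ks}$.

Passing to a subsequence, we may assume that $x_k\to\hat x\in D$. In the limit we have $\lambda\in\Delta(S)$, and (3.5) holds for $w^*$. If $\lambda_s=0$, then $w_s^*=0$ by (3.4). If $\lambda_s>0$, then $\lambda_{ks}>0$ for large $k$, and (3.3), (3.4), and (2.2) give

$$f_s(\hat x)=\max_{t\in S}f_t(\hat x),\qquad w_s^*/\lambda_s\in\partial f_s(\hat x).$$

Thus $\lambda\in\Lambda_\varepsilon(\hat x)$ and $\sum_s w_s^*\in\sum_s\lambda_s\partial f_s(\hat x)$. Together with (3.5), this proves (i). △

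We turn to limiting subgradients. Following [9], define

$$C(\varepsilon):=\bigcup\Big\{\sum_t\lambda_t\,\partial f_t(x)\ \Big|\ x\in\mathbb B_\varepsilon(\bar x),\ \lambda\in\Lambda_\varepsilon(x)\Big\},\qquad\varepsilon\ge0.$$

The mapping $C$ is *weak\* outer stable at zero* if $\mathrm{cl}^*C(0)$ contains the limit of every weak\* convergent sequence $c_k^*\in C(\varepsilon_k)$ with $\varepsilon_k\to0$. The next statement is [9, Theorem 3.2].

**Theorem 3.2 (pointwise estimates for limiting subgradients).** *Let $X$ be Asplund and let (1.2) hold.*

**(i)** *We have*

$$\partial f(\bar x)\subset\bigcap_{\varepsilon>0}\mathrm{cl}^*C(\varepsilon).$$

**(ii)** *If $C$ is weak\* outer stable at zero, then*

$$\partial f(\bar x)\subset\mathrm{cl}^*C(0)=\mathrm{cl}^*\bigcup\Big\{\sum_t\lambda_t\,\partial f_t(\bar x)\ \Big|\ \lambda\in\Delta(T(\bar x))\Big\}. \tag{3.6}$$

**(iii)** *If, in addition to the assumption of (ii), $X$ is reflexive and $f_t$ is lower regular at $\bar x$ for each $t\in T(\bar x)$, then $f$ is lower regular at $\bar x$ and the inclusion in (3.6) is an equality.*

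**Proof.** Fix $\varepsilon>0$. By Theorem 3.1(i), the weak\* closed set $\mathrm{cl}^*C(\varepsilon)$ contains $\widehat\partial f(z)$ for every $z$ in the neighborhood $U_\varepsilon$ of $\bar x$. By (2.2) it contains $\partial f(\bar x)$, which proves (i).

For (ii), take $x^*\in\partial f(\bar x)$ and a weak\* closed neighborhood $V^*$ of the origin. By (i) there are $c_k^*\in C(1/k)$ with $x^*-c_k^*\in V^*$. Since $\|c_k^*\|\le K$ for large $k$, property (A1) gives a subsequence converging weak\* to some $c^*$. Then $x^*-c^*\in V^*$, and $c^*\in\mathrm{cl}^*C(0)$ by outer stability. As $V^*$ was arbitrary, $x^*\in\mathrm{cl}^*C(0)$.

For (iii), let $t\in T(\bar x)$. Since $f_t\le f$ with equality at $\bar x$, we have $\partial f_t(\bar x)=\widehat\partial f_t(\bar x)\subset\widehat\partial f(\bar x)$. The last set is convex and norm closed, and hence weak\* closed by reflexivity. Together with (ii), this gives

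$$\mathrm{cl}^*C(0)\subset\widehat\partial f(\bar x)\subset\partial f(\bar x)\subset\mathrm{cl}^*C(0),$$

so the three sets coincide. △

## 4 The Role of the Asplund Property

The proof of Theorem 3.1 uses the Asplund property only once, to ensure that $\partial m(0)\ne\emptyset$. In a general Asplund space, the standard proof of (A2) uses separable reduction and a smooth variational principle. This fact is a special case of the fuzzy calculus on which the proofs in [9, 10] rest.

In finite dimensions (A2) is elementary. Let $\varphi$ be Lipschitzian with rank $\ell$ on a closed Euclidean ball centered at $\bar z$, and let $z_k$ minimize $\varphi+k\|\cdot-\bar z\|^2$ on that ball. Then $\|z_k-\bar z\|\le\ell/k$. For large $k$ the vectors $-2k(z_k-\bar z)\in\widehat\partial\varphi(z_k)$ are bounded, and any cluster point belongs to $\partial\varphi(\bar z)$. For semi-infinite programs, therefore, the whole argument needs only compactness and the definitions.

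In infinite dimensions some such input is unavoidable.

**Example 4.1 (failure in every non-Asplund space).** Let $X$ be a Banach space that is not Asplund, and keep definitions (2.1) and (2.2). Then $X$ has an equivalent norm $|\cdot|$ that is nowhere Fréchet differentiable [3, Section I.5]. Put $T:=X$ and $f_t(x):=-|x-t|$. Condition (1.2) holds and $f\equiv0$, so $\widehat\partial f(\bar x)=\partial f(\bar x)=\{0\}$.

A continuous concave function has a supergradient at each point, so it is Fréchet differentiable wherever it has a regular subgradient. Hence $\widehat\partial f_t(x)=\partial f_t(x)=\emptyset$ for all $t$ and $x$. The conclusions of Theorem 3.1 and Theorem 3.2(i) therefore fail.
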